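# THE LEADING COVERAGE ERROR OF EMPIRICAL LIKELIHOOD REGIONS IN FIVE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage error of the empirical likelihood region for a mean is determined to first order, for i.i.d. data in a fixed dimension $q\ge5$ and at a fixed confidence level. The remainder is bounded for every sample size in terms of truncated moments of the standardized data, with constants that do not depend on the distribution. No Cramér condition is imposed and the variance may be infinite. When a truncated Lyapunov ratio $\delta$ and the standardization error are small, the region undercovers by an amount between two constant multiples of $\delta$. For $q\ge5$ it follows that four moments alone give the Bartlett expansion with error $o(n^{-1})$, even for lattice data. A weaker remainder is obtained for $q\le4$. It shows that, in every dimension and under finite variance, Owen's rate $O(n^{-1/2})$ is equivalent to a weak third moment.

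## 1. Introduction

Let $X,X_1,\dots,X_n$ be i.i.d. in $\mathbb R^q$. For $0<r<1$ the empirical likelihood region for the mean is

$$C_{r,n}=\Big\{\sum w_iX_i\ \Big|\ w_i\ge0,\ \sum w_i=1,\ \prod nw_i\ge r\Big\}.$$

Put $x=-2\log r$, and let $G_q$ and $g_q$ be the distribution function and density of $\chi^2_{(q)}$. Theorem 1 of Owen (1990) states that $P(EX\in C_{r,n})\to G_q(x)$ when the variance is finite and nonsingular, and that the error is $O(n^{-1/2})$ under a fourth moment. A singular variance is handled by passing to its range.

We find the leading term of this error. It involves the effect of one observation $y$ on an otherwise Gaussian problem. With $Z\sim N_q(0,I)$ and $\phi(w)=2(w-1-\log w)$, define

$$\ell_0(z,y)=\min_{w>0}\{|z+wy|^2+\phi(w)\},\qquad U_x(|y|)=G_q(x)-P\{\ell_0(Z,y)\le x\}.$$

Here $|\cdot|$ is the Euclidean norm, also for tensors. Given $\mu\in\mathbb R^q$ and a nonsingular matrix $A$, let $Y=A(X-\mu)$, $\bar Y=Y1_{|Y|\le1}$ and

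$$b=nE\bar Y,\qquad \gamma=\|nE\bar Y\bar Y'-I\|,\qquad \kappa=nE\bar Y^{\otimes3},$$

$$\delta=|b|^2+nE\min(|Y|^4,1),\qquad \mathcal L=nEU_x(|Y|)+g_{q+2}(x)\big(|b|^2-\tfrac13|\kappa|^2\big).$$

**THEOREM 1.** *Let $x$ lie in a compact interval $\mathcal X\subset(0,\infty)$. There are $\eta,c,C>0$, depending only on $q$ and $\mathcal X$, such that the following holds for every $n$, every distribution of $X$, and all $\mu$ and $A$ with $\gamma\le1/2$.*

(i) *If $q\ge5$, then*

$$\big|G_q(x)-P(\mu\in C_{r,n})-\mathcal L\big|\le C\delta(\delta^\eta+\gamma).\tag{1.1}$$

*If also $\delta+\gamma\le c$, then*

$$c\delta\le G_q(x)-P(\mu\in C_{r,n})\le C\delta.\tag{1.2}$$

(ii) *If $q\le4$, the same inequalities hold up to an additional error $C\theta$, for any $\theta>0$ with $nE(|Y|^2;\theta<|Y|\le1)\le1/100$.*

In Owen's setting this gives the following.

**COROLLARY 1.** *Let $EX=\mu$ and let $\Sigma=\operatorname{var}X$ be finite and nonsingular. Fix $r$, and put $\tilde X=\Sigma^{-1/2}(X-\mu)$ and $e_n=G_q(x)-P(\mu\in C_{r,n})$.*

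(a) *If $q\ge5$, then $|e_n|\le C(q,r)E|\tilde X|^4/n$ for all $n$. For large $n$, $e_n$ is positive and of exact order $n^{-1}E\min(|\tilde X|^4,n^2)$.*

(b) *If $q\ge5$, then $e_n=O(n^{-1})$ if and only if $E|X|^4<\infty$, and in that case*

$$ne_n\to g_{q+2}(x)\big(\tfrac12E|\tilde X|^4-\tfrac13|E\tilde X^{\otimes3}|^2\big).\tag{1.3}$$

(c) *Let $0<a<1$ if $q\ge5$, and $0<a\le1/2$ if $q\le4$. Then $e_n=O(n^{-a})$ if and only if $P(|X|>t)=O(t^{-2-2a})$.*

Some restriction on $q$ is needed in (1.1). For $q\le2$ and data on $q+1$ affinely independent points, the coverage has jumps in $x$ of order at least $n^{-q/2}$, while $\mathcal L$ is continuous. We do not decide whether (1.1) holds for $q=3,4$. The exponent $\eta$ given by the proof is very small.

Section 2 proves Theorem 1 apart from an estimate at high frequencies. Section 3 contains a lemma on lattices, and Section 4 uses it to prove that estimate. Section 5 treats estimating equations.

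### 1.1. Examples

Let $q\ge5$ and let $X$ take $q+1$ affinely independent values with probabilities $p_j$. Take $A=(n\Sigma)^{-1/2}$. Theorem 1 and Lemma 1 below give, uniformly in the $p_j$ as $n\min p_j\to\infty$,

$$e_n\sim g_{q+2}(x)\,\frac{\sum p_j^{-1}-1}{6n}.$$

This is the correction proposed by Williams (1976). Discreteness contributes nothing at this order.

For an infinite variance, let $X$ be a uniformly chosen signed coordinate vector in $\mathbb R^q$, $q\ge5$, times an independent positive integer, with $P(|X|>t)\sim t^{-2}$. Take $A=(n\log n/q)^{-1/2}I$. Then $b=0$, $\kappa=0$ and $\gamma\to0$, and the region undercovers by $(q+o(1))(\log n)^{-1}\int_0^\infty u^{-2}U_x'(u)\,du$.

### 1.2. Related literature

DiCiccio, Hall and Romano (1991) proved (1.3), with a remainder $O(n^{-2})$ in $e_n$, under Cramér's condition and higher moments. We use their result for bounded distributions with a density to identify one coefficient. Tsao (2004) gave finite sample upper bounds on coverage, and Peng (2004) modified the method for heavy tails. For growing dimension, which is not considered here, see Shen and Xu (2026).

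Hall and Wang (2004) found the leading error term of Student's statistic in the domain of attraction of the normal law, up to order $n^{-1/2}$. The idea of describing that term through one large observation comes from their work.

For quadratic forms in a sample mean, Esseen (1945) obtained the rate $n^{-q/(q+1)}$ without smoothness. The rate $n^{-1}$ is due to Bentkus and Götze (1997) for $q\ge9$ and to Götze and Zaitsev (2014) for $q\ge5$. No continuous leading term is possible there in general, because quadratic forms can have atoms of order $n^{-1}$. For the multinomial likelihood ratio, Assylbekov (2010) improved on Ulyanov and Zubov (2009), obtaining $O(n^{-1+6/(7q+4)})$ for $3\le q\le7$ and $O(n^{-1+5/(6q+2)})$ for $q\ge8$. Gaunt (2021) obtained $O(n^{-1})$ for smooth test functions.

The symmetrization and passage to lattices in Lemma 6 follow Bentkus and Götze (1997) and Götze and Zaitsev (2014). Lemma 5 is a variant of an estimate of Götze and Margulis; see Buterus, Götze, Hille and Margulis (2022). It is proved by the method of Eskin, Margulis and Mozes (1998), with weights as in Benoist and Quint (2012). Lattice points in small caps of quadrics were studied by Sardari (2019). We apply these ideas to thin caps of a level set of the likelihood, and then show that the cubic part of the likelihood removes the remaining lattice effect.

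## 2. Proof of Theorem 1

Constants depend only on $q$ and $\mathcal X$, and on any order of differentiation or decay that appears. We may assume that $\mathcal X$ has positive length.

By the duality in Owen (1990, Section 3), $\mu\in C_{r,n}$ if and only if $\ell\le x$, where

$$\ell=2\sup_\lambda\sum\log(1+\lambda'Y_i)$$

and the logarithm of a nonpositive number is $-\infty$. This holds for all samples. Indeed, the arithmetic–geometric mean inequality gives $\ell\le-2\sum\log nw_i$ for feasible weights. If $\ell$ is finite, the supremum is attained and $nw_i=(1+\lambda'Y_i)^{-1}$ gives equality.

For a convex $\Psi$ that is finite near $0$, write $\Psi^*(s)=2\sup_\lambda\{\lambda's-\Psi(\lambda)\}$. Since $2\log(1+v)=\inf_{w>0}\{\phi(w)+2wv\}$, Fenchel duality gives

$$2\sup_\lambda\{\lambda's-\Psi(\lambda)+\log(1+\lambda'y)\}=\inf_{w>0}\{\Psi^*(s+wy)+\phi(w)\}.\tag{2.1}$$

**LEMMA 1.** *The following hold uniformly for $x$ in compact subsets of $(0,\infty)$.*

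(a) *$0<uU_x'(u)\le C\min(u^4,1)$ for $u>0$, and $U_x(u)=\frac12g_{q+2}(x)u^4+O(u^5)$. Hence $U_x(u)\asymp\min(u^4,1)$.*

(b) *The set $\{z\mid\ell_0(z,y)\le x\}$ is convex, and its normal probability is Lipschitz in $x$, uniformly in $y$.*

**PROOF.** (a) First let $q=1$ and $y=u>0$. Let $w$ be the minimizer and $\lambda=z+wu$. Then $\lambda uw=1-w$, $\partial_z\ell_0=2\lambda$ and $\partial_u\ell_0=2\lambda w$. So $\{\ell_0\le x\}$ is an interval $[z_-,z_+]$, with $w_+<1<w_-$ and $\partial_uz_\pm=-w_\pm$. At either endpoint,

$$z^2=\lambda^2-2(1-w)+w^2u^2=x+2\log w+w^2u^2.$$

Therefore

$$U_x'(u)=(2\pi)^{-1/2}e^{-x/2}\big(e^{-w_+^2u^2/2}-e^{-w_-^2u^2/2}\big)>0.$$

For bounded $x$, the inequality $\phi(w_\pm)\le x$ keeps $w_\pm$ away from zero, so $U_x'(u)\le e^{-cu^2}$. Also $w_\pm=1\mp u\sqrt x+O(u^2)$ as $u\to0$, so $U_x'(u)=2g_3(x)u^3+O(u^4)$. In dimension $q$, the coordinates orthogonal to $y$ add an independent $\chi^2_{(q-1)}$ variable to $\ell_0$, and (a) follows by convolution.

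(b) The function $\ell_0(\cdot,y)$ is convex and vanishes at $-y$. Its sublevel set at $(1+h)x$ therefore lies in the image of its sublevel set at $x$ under $z\mapsto z+h(z+y)$. On the latter set $|y|\le C(1+|z|)$. Changing variables in the normal integral bounds the increase in probability by $Ch$ for small $h>0$. □

In Lemmas 2–4, and in Section 4, $\delta$ is a small number and we assume

$$|Y|\le2\delta^{1/20},\qquad nEYY'=I,\qquad |nEY|^2+nE|Y|^4\le10\delta.\tag{2.2}$$

By Cauchy–Schwarz, $1/n=O(\delta)$ and $nE|Y|^3=O(\delta^{1/2})$. Let $V(y)=(y,y^{\otimes2},\dots,y^{\otimes41})$, regarded as a point of a space $\mathbb R^d$ of symmetric tensors. Put

$$W=\sum V(Y_i)=(S,M),\qquad M=(M_2,\dots,M_{41}),\qquad M^0=(I,0,\dots,0).$$

Then $\ell=\Psi^*(S)$ for $\Psi(\lambda)=\sum\{\lambda'Y_i-\log(1+\lambda'Y_i)\}$. With $r_0^2=2+\max\mathcal X$, define

$$H(s,M)=2\max_{|\lambda|\le r_0+2}\Big\{\lambda's-\sum_{j=2}^{41}\frac{(-1)^j}jM_j[\lambda^{\otimes j}]\Big\}.$$

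**LEMMA 2.** *For a small $c_0>0$, $H$ has bounded derivatives of all orders on $\Omega=\{|s|<r_0+1,\ |M-M^0|<2c_0\}$. There $H_{ss}\ge I$, $\nabla_sH(0,M)=0$, $|H-|s|^2|\le C|M-M^0|\le1/2$, and*

$$H=s'M_2^{-1}s+\tfrac23M_3[(M_2^{-1}s)^{\otimes3}]+O\Big(|M_3|^2+\sum_{j\ge4}|M_j|\Big).\tag{2.3}$$

*The expansion may be differentiated in $s$ and $M_2$. For the sample value of $M$, $|\Psi^*(s)-H(s,M)|\le C\delta^2$ whenever $(s,M)\in\Omega$. Finally $E|M-M^0|^2=O(\delta)$ and $E|M-M^0|^4=O(\delta^{6/5})$.*

**PROOF.** For $M$ near $M^0$ the maximand is strictly concave, with an interior maximum near $\lambda=s$. The claims about $H$ follow from the implicit function theorem and Taylor expansion in $M_3,\dots,M_{41}$.

On $|\lambda|\le r_0+2$ the maximand differs from the concave function $\lambda's-\Psi(\lambda)$ by at most $C\sum|Y_i|^{42}\le C\delta^2\operatorname{tr}M_2$. That function is thus larger at $\lambda=s$ than on the boundary of the ball, so its global maximum lies in the ball.

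The moment bounds follow from $|EM-M^0|=O(\delta^{1/2})$, $nE|Y|^4=O(\delta)$ and $nE|Y|^8=O(\delta^{6/5})$. □

By convexity, $\Psi^*(s)>x+1$ for all $|s|\ge r_0$ when $|M-M^0|<2c_0$. Fix a smooth $\chi$ with values in $[0,1]$ and compact support in $\Omega$, equal to $1$ when $|s|\le r_0$ and $|M-M^0|\le c_0$. For a function $f$ put $\Phi_f(v)=Ef((Z,M^0)+v)$, and write $\Phi$ for $\Phi_f$ when $f=\chi1_{H\le x}$. Let $T_0=\delta^{-\eta_0}$, where $\eta_0=\eta_0(q)>0$ is sufficiently small.

**LEMMA 3.** *There is a linear functional $\mathcal A$, uniformly bounded in the $C^6$ norm on a fixed small neighborhood of $0$, with two properties. If $f$ is supported in $\Omega$ and its derivatives of each order $j\ge0$ are $O(T_0^j)$, then $Ef(W)=\mathcal A\Phi_f+O(\delta^{4/3})$. Moreover $\mathcal A\Phi=G_q(x)-\mathcal L+O(\delta^{21/20})$.*

**PROOF.** For $\omega=(\xi,\zeta)$, let $p_j(\omega,y)$ be the term of degree $j$ in the Taylor series of $y\mapsto e^{i\omega'V(y)}$. Put

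$$Q=nEp_2=i\zeta'M^0-|\xi|^2/2,\qquad D=nE(e^{i\omega'V(Y)}-1-p_2),\qquad D_1=nE(p_1+p_3).$$

Up to powers of $1+|\omega|$, we have $D_1=O(\delta^{1/2})$ and $D-D_1=O(\delta)$. Hence for $|\omega|\le T_0^2$,

$$Ee^{i\omega'W}=\Big(1+\frac{Q+D}n\Big)^n=e^Q\Big(1+D+\frac{D_1^2}2-\frac{Q^2}{2n}\Big)+O(T_0^C\delta^{3/2}).$$

Also $\hat f(\omega)=O((1+|\omega|/T_0)^{-N})$ for every $N$. Fourier inversion gives the first claim, with

$$\mathcal A\Phi=\Phi(0)+nE\{\Phi(V(Y))-\Phi(0)-p_2\Phi(0)\}+\tfrac12D_1^2\Phi(0)-\tfrac1{2n}Q^2\Phi(0).$$

Here polynomials in $i\omega$ act as differential operators.

The function $\Phi$ is smooth near $0$ because $\nabla_sH\ne0$ on $\{H=x\}$. By (2.1), the argument of Lemma 2 and Lemma 1(b),

$$\Phi(V(y))=G_q(x)-U_x(|y|)+O(|y|^5).$$

So $p_2\Phi(0)=0$, and the first two terms of $\mathcal A\Phi$ sum to $G_q(x)-nEU_x(|Y|)+O(\delta^{21/20})$. For small $u\ge0$ we have $E\Phi(u^{1/2}Z,uM^0)=G_q(x)$, by (2.3). Differentiating twice at $u=0$ gives $Q^2\Phi(0)=0$.

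The remaining term $\frac12D_1^2\Phi(0)$ is a quadratic form $\mathcal B_x(b,\kappa)$ whose coefficients depend only on $q$ and $x$. The noncentral $\chi^2$ series gives $\mathcal B_x(b,0)=-g_{q+2}(x)|b|^2$.

For the mixed term let $k_j=\sum_l\kappa_{jll}$, and first replace $1_{H\le x}$ by a smooth $h(H)$. By (2.3), the part of $D_1$ linear in $\kappa$ takes $h(H)$, at $M^0$, to

$$\kappa[s^{\otimes3}]\big(\tfrac23h'-2h''+\tfrac43h'''\big)+(k's)(2h''-2h').$$

Multiply by $b's$ and take the normal expectation. The result is

$$(b'k)\big\{E(2h'-6h''+4h''')(\chi^2_{(q+4)})+E(2h''-2h')(\chi^2_{(q+2)})\big\}.$$

This is zero, because $Eu(\chi^2_{(m)})=E(u-2u')(\chi^2_{(m+2)})$. So there is no mixed term.

Finally take $Y=n^{-1/2}\tilde X$ for a fixed bounded standardized $\tilde X$ with a density. Apply the first claim to a smooth average of $\chi1_{H\le x}$ over $x$. For such $\tilde X$, (1.3) holds locally uniformly in $x$ by DiCiccio, Hall and Romano (1991). Comparison gives $\mathcal B_x(0,\kappa)=\frac13g_{q+2}(x)|\kappa|^2$ for $\kappa=E\tilde X^{\otimes3}$. These tensors fill a neighborhood of $0$, as one sees by perturbing the uniform density on a ball by cubic orthogonal polynomials. The identity therefore holds for all $\kappa$. □

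Call $R\ge\delta^{-1/4}$ *admissible* if $nE(|Y|^2;|Y|>1/R)\le1/40$, and call an observation *small* if $|Y|\le1/R$. For example, $\delta^{-1/2}/20$ is admissible. Admissibility gives $n\ge39R^2/40$ and $|nE(Y;\text{small})|\le|b|+R/40$. Hence

$$P(\text{small})\ge38/39,\qquad I/2\le n\operatorname{var}(Y\mid\text{small})\le2I.\tag{2.4}$$

For a smooth $w$ supported in $[1/2,2]$, with derivatives bounded by constants, let

$$I(T)=\frac1T\int w(t/T)\,E\big[\chi(W)e^{it(H(W)-x)}\big]\,dt.$$

**LEMMA 4.** (a) *If $R$ is admissible and $1\le T\le cR$, then $I(T)=O(T^{-N})$ for every $N$.*

(b) *If $q\ge5$, there is $\eta>0$ such that $I(T)=O(\delta^{1+2\eta})$ for $T_0\le T\le\delta^{-1-\eta}$.*

**PROOF OF (a).** Integrating first in $t$, we may restrict $\chi$ smoothly to $\{H\ge x/2\}$ at a cost $O(T^{-N})$. There $|\nabla_sH|\ge c$. By integration by parts, the Fourier transform of $\chi e^{itH}$ is then $O((T+|\omega|)^{-N})$ unless $|\xi|\ge cT$ and $|\omega|\le CT$. For those $\omega$, pairs of small observations and (2.4) give

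$$1-|Ee^{i\omega'V(Y)}|^2\ge c\operatorname{var}(\omega'V(Y)\mid\text{small})\ge cT^2/n.$$

Thus $|Ee^{i\omega'W}|\le e^{-cT^2}$, and Fourier inversion proves (a). □

Part (b) is proved in Section 4.

**PROOF OF THEOREM 1.** Since $|\mathcal L|\le C\delta$, we may assume that $\delta$ is small.

*Step 1: the case* (2.2). Put $T_1=\delta^{-1-\eta}$ if $q\ge5$. Otherwise put $T_1=\min(cR,\delta^{-1-\eta})$ for an admissible $R$. We take $\eta\le1/20$.

Choose $h_-\le1_{(-\infty,-1]}$ and $h_+\ge1_{(-\infty,1]}$ such that $h_\pm-1_{(-\infty,0]}$ decrease rapidly and $h_\pm'$ have smooth Fourier transforms supported in $[-1/2,1/2]$. To construct them, convolve the step function with a Schwartz probability density $p$ having that spectrum, and add $\pm Cp*m$ for a rapidly decreasing envelope $m$ of the errors. By Lemma 2, up to $O(\delta^{6/5})$, $P(\ell\le x)$ lies between the two numbers $E[\chi(W)h_\pm(T_1(H(W)-x))]$.

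Split $h_\pm(T_1(\cdot-x))$ smoothly into a part $h_0$ with frequencies at most $2T_0$ and $O(\log(1/\delta))$ dyadic pieces. By Lemma 4 the pieces contribute $O(\delta^{1+\eta})$. Lemma 3 applies to $f=\chi h_0(H)$.

Near $0$, $\Phi_f-\Phi$ has $C^6$ norm $O(1/T_1)$. To see this, note that the region where $H$ is away from $x$ contributes $O(T_0^{-N})$. Near $\{H=x\}$, use $H$ as a coordinate. The contribution is then the integral of $h_0-1_{(-\infty,x]}$ against a smooth compactly supported density depending smoothly on $v$, which is $O(1/T_1+T_0^{-N})$. Hence

$$P(\ell\le x)=G_q(x)-\mathcal L+O(1/T_1).\tag{2.5}$$

*Step 2: the general case.* Call $Y_i$ *large* if $|Y_i|>\delta^{1/20}$. The expected number $m$ of large observations is at most $\delta^{4/5}$. Conditioning $Y$ not to be large changes $b$, $\kappa$ and $nE\bar Y\bar Y'$ by $O(\delta^{4/5})$.

Multiply all observations by a matrix $I+O(\gamma+\delta^{4/5})$, of norm at most $\sqrt2+o(1)$, so that the conditional distribution satisfies (2.2). This leaves $\ell$ unchanged. By Lemma 1(a) it changes $\mathcal L$ by $O(\delta\gamma+\delta^{9/5})$. In case (ii) we may assume $\theta\le10\delta^{1/2}$, since that value always qualifies, and then $R=1/(2\theta)$ is admissible. So (2.5) applies conditionally on there being no large observation.

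Suppose there is exactly one, equal to $y$, and form $S,M,\Psi$ from the others. With probability $1-O(\delta^{1/2})$ we have $|M-M^0|\le\delta^{1/4}$. By (2.1) and Lemma 2, the event $\{\ell\le x\}$ then lies between the events $\{\ell_0(S,y)\le x\pm C\delta^{1/4}\}$.

For standardized i.i.d. vectors $\xi_i$, the distribution of $n^{-1/2}\sum\xi_i$ differs from the normal on convex sets by at most $C(q)n^{-1/2}E|\xi_1|^3$ (Götze, 1991). For $S$ the resulting error is $O(\delta^{1/2})$, including the adjustment of mean and variance. By Lemma 1(b), the conditional coverage is $G_q(x)-U_x(|y|)+O(\delta^{1/4})$, uniformly in $y$.

The probabilities of no large observation and of exactly one are $1-m+O(m^2)$ and $m+O(m^2)$. Since $m\delta^{1/4}+m^2=O(\delta^{21/20})$, combining the two cases proves (1.1) and its version in (ii).

*Step 3: positivity.* Choose a constant $u_0<1$ with $U_x(u)\ge0.45g_{q+2}(x)u^4$ for $u\le u_0$. Bessel's inequality gives

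$$|nE(Y^{\otimes3};|Y|\le u_0)|^2\le(1+\gamma)\,nE(|Y|^4;|Y|\le u_0),$$

and the rest of $\kappa$ is $O(\delta)$. Since $0.45>1/3$, Lemma 1(a) yields $\mathcal L\asymp\delta$ when $\delta+\gamma$ is small. This proves (1.2). □

**PROOF OF COROLLARY 1.** Take $Y=n^{-1/2}\tilde X$, and put $v_n=E(|\tilde X|^2;|\tilde X|^2>n)$ and

$$d_n=n^{-1}E\min(|\tilde X|^4,n^2)=\frac4n\int_0^{\sqrt n}t^3P(|\tilde X|>t)\,dt.$$

Both tend to $0$ and are at most $E|\tilde X|^4/n$. We have $\gamma\le v_n$ and $|b|^2\le d_nv_n$, and we may take $\theta=O(n^{-1/2})$. This gives (a). The equivalences in (b) and (c) follow from (1.2), the formula for $d_n$ and the bound $d_n\ge nP(|\tilde X|>\sqrt n)$. Dominated convergence in (1.1) gives (1.3). □

## 3. An average over lattices

We use the following facts, with constants depending only on the dimension $N$ (Cassels, 1959). Let a lattice have successive minima $\lambda_1\le\dots\le\lambda_N$.

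- The least covolume $|\Gamma|$ of a subgroup $\Gamma$ of rank $l$ is $\asymp\lambda_1\cdots\lambda_l$.
- The centered ball of radius $u$ contains $\asymp\max_{0\le l\le N}u^l/(\lambda_1\cdots\lambda_l)$ lattice points.
- The first minimum of the dual lattice is $\asymp1/\lambda_N$.

Also $|\Gamma\cap\Gamma'|\,|\Gamma+\Gamma'|\le|\Gamma|\,|\Gamma'|$ for primitive subgroups, with $|\{0\}|=1$ (Eskin, Margulis and Mozes, 1998).

On $\mathbb R^N=\mathbb R^p\times\mathbb R^p\times\mathbb R^{N-2p}$ define

$$g_{L,\alpha}(u,v,w)=(u/L,\ L(v+\alpha u),\ w).$$

**LEMMA 5.** *Let $f(\Lambda)$ be either $\lambda_1(\Lambda)^{-2}$ or the number of points of $\Lambda$ in the unit ball raised to the power $2/p$. For every lattice $\Lambda$, every $L\ge1$ and every $\epsilon>0$,*

$$\int_0^1f(g_{L,\alpha}\Lambda)\,d\alpha\le C(N,\epsilon)L^\epsilon f(\Lambda).$$

**PROOF.** Put $m_l=l$ in the first case and $m_l=p$ in the second. Then $f\asymp\max_\Gamma|\Gamma|^{-2/m_l}$, where $l$ is the rank of $\Gamma$ and rank $0$ is omitted in the first case.

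For nonzero $z\in\bigwedge^l\mathbb R^N$ we claim that

$$\int_0^1|g_{L,\alpha}z|^{-2/m_l}\,d\alpha\le C|z|^{-2/m_l}.\tag{3.1}$$

Under $SL_2(\mathbb R)$ this space is a sum of irreducible representations of highest weights $m\le\min(l,p)\le m_l$. By projection and Jensen's inequality it suffices to treat one of them, with $m\ge1$ and exponent $2/m$. It consists of the polynomials of degree at most $m$, acted on by $P(t)\mapsto L^mP(\alpha+t/L^2)$.

Factor $P$ into $m$ complex factors $v+ut$. Norms are multiplicative up to constants, so Hölder's inequality reduces (3.1) to

$$\int_0^1(|u|^2L^{-2}+L^2|v+\alpha u|^2)^{-1}d\alpha\le C\qquad\text{when }|u|^2+|v|^2=1.$$

The integrand is at most $4$ if $|u|\le1/3$. Otherwise the integral is at most $\pi/|u|^2$. This proves (3.1).

Fix a large integer $L_*$. Let $\Theta>1$ bound the norms of $g_{L_*,\alpha}^{\pm1}$, $0\le\alpha\le1$, on all exterior powers. Put $\|\Gamma\|=\Theta^{2l(N-l)}|\Gamma|$ and $f_*=\max\|\Gamma\|^{-2/m_l}$. Every subgroup, including $\{0\}$, has $\|\Gamma\|\ge f_*^{-m_l/2}$. Since $m_l$ is affine in $l$, distinct primitive subgroups of rank $l$ satisfy

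$$f_*^{-m_l}\le\|\Gamma\cap\Gamma'\|\,\|\Gamma+\Gamma'\|\le\Theta^{-4}\|\Gamma\|\,\|\Gamma'\|.$$

So at most one primitive subgroup of each rank has $\|\Gamma\|\le\Theta f_*^{-m_l/2}$. The others contribute at most $f_*(\Lambda)$ to the maximum defining $f_*(g_{L_*,\alpha}\Lambda)$. By (3.1),

$$\int_0^1f_*(g_{L_*,\alpha}\Lambda)\,d\alpha\le Cf_*(\Lambda),$$

with $C$ independent of $L_*$.

Now $g_{L_*,\alpha'}g_{L,\alpha}=g_{L_*L,\alpha+\alpha'/L^2}$. Also $f_*(g_{L,\alpha}\Lambda)$ varies by a factor at most $C(N)$ on intervals of length $L^{-2}$. Induction over such intervals bounds the integral of $f_*$ at $L=L_*^k$ by $C^kf_*(\Lambda)$. Choose $L_*^\epsilon\ge C$. Passing from $f_*$ to $f$, and to intermediate values of $L$, costs a constant. □

## 4. High frequencies

Let $q\ge5$, assume (2.2) and let $R$ be admissible. Condition on which observations are small and on the values of the others. Until Section 4.3, expectations and $I(T)$ are conditional.

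Fix a small $\epsilon>0$. We write $a\lesssim b$ for $a\le C_\epsilon R^{C\epsilon}b$, where $C$ does not depend on $\epsilon$. Terms that are $O(R^{-N})$ for every $N$ are called negligible and are dropped. By (2.4) we may assume that at least $n/2$ observations are small.

Give $\mathbb R^d$ the Euclidean norm $\|(s,M)\|=|(s,RM)|$. A small observation has $\|V(Y)\|\le C|Y|\le C/R$. Consider a centered sum of such terms, with covariance $\mathcal C$ for this norm. Let $\mathcal E$ be the image of the unit ball under $(\mathcal C+R^{-2}I)^{1/2}$. By Bernstein's inequality the sum lies in $R^\epsilon\mathcal E$ outside a negligible event.

The characteristic function of the sum is at most $e^{-c\omega'\mathcal C\omega}$ in modulus for $|\omega|\le cR$. The probability of a ball of radius $1/R$ is at most $CR^{-d}$ times the integral of that modulus over $|\omega|\le cR$ (Esseen, 1966). Applying this to the sum, and to its $s$-part when there are $m$ terms, bounds the probabilities of such balls by

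$$CR^{-d}/\operatorname{vol}\mathcal E\qquad\text{and}\qquad C(R^2m/n)^{-q/2},\tag{4.1}$$

respectively.

Let $M^*=EM$. Outside a negligible event, $|M_2-M_2^*|\le R^{\epsilon-1}$ and $|M_j-M_j^*|\le R^{\epsilon-2}$ for $j\ge3$. So we may assume $|M^*-M^0|<2c_0$. A linear change of the observations, which preserves $H$ and changes our bounds only by constants, makes $M_2^*=I$. Put

$$\beta=R^{-1}+\sum_{j\ge3}|M_j^*|.$$

Given $R^{-3/4}\le\rho\le1$, put $\rho_0=R^{-2\epsilon}\rho$. Form two or three disjoint groups of $\lceil n\rho_0^2\rceil$ small observations. Let $W_i$, $i\ge1$, be their centered sums of $V(Y)$, and let $W_0=W-\sum_{i\ge1}W_i$. Write $S_i$ for the $s$-part of $W_i$. We may assume $\|W_i\|\le CR^{-\epsilon}\rho$ for $i\ge1$.

Call $W_0$ *relevant* if it is within $R^{-\epsilon/2}$ of the support of $\chi$, its $M$-part satisfies the bounds above, and $|H(W_0)-x|\le R^{-\epsilon/2}\rho$. Only relevant $W_0$ will contribute. For these, let $\mathbf e$ be the unit vector along $H_{ss}^{-1/2}\nabla_sH$ at $W_0$. By (4.1),

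$$P(\text{relevant})\lesssim\rho.\tag{4.2}$$

If $\beta\le C/R$, then $\mathbf e=S_0/|S_0|+O(R^{\epsilon-1})$. In that case, for every spherical cap of radius $\rho$,

$$P(\text{relevant},\ \mathbf e\in\text{cap})\lesssim\rho^q.\tag{4.3}$$

### 4.1. Two groups

For relevant $W_0$ define the linear map $\Pi(s,M)=H_{ss}^{1/2}s+H_{ss}^{-1/2}H_{sM}M$, with derivatives taken at $W_0$.

Let $\zeta$ be $R$ times a sum of $\lceil n/R^2\rceil$ differences $V(Y)-V(\tilde Y)$ of independent small observations. Then $E\|\zeta\|^4\le C$, and the $s$-part of $\zeta$ has covariance $\asymp I$. Take a matrix $F$ whose $q$ columns are independent copies of $\zeta$. With probability at least $c$, the columns have $\|\cdot\|\le C$ and their $s$-parts have determinant at least $c$ in modulus. This follows from the Paley–Zygmund inequality for the squared determinant. Condition $F$ on this event.

Let $F_1,F_2$ be independent matrices of this kind. Their distribution does not depend on $W_0$ or $t$. The matrices $B_i=\Pi F_i$ and their inverses are bounded. Write $\mathbb G(\cdot)=\exp E\log(\cdot)$ for the geometric mean over $F_1,F_2$. For any positive measure, Hölder's inequality gives $\int\mathbb Gf\le\mathbb G\int f$. Define the lattice

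$$\Lambda_\alpha=\{(u,v)\mid u\in B_2\mathbb Z^q,\ v\in\alpha u+2\pi(B_1')^{-1}\mathbb Z^q\}.$$

Let $N_\alpha(L,K)$ count its points with

$$|u_\perp|\le L,\qquad|\mathbf e'u|\le K,\qquad|v_\perp|\le1/L,\qquad|\mathbf e'v|\le1/K,$$

where $\perp$ denotes the part orthogonal to $\mathbf e$. By a covering argument, stretching this box by a factor $a\ge1$ in $j$ directions multiplies the count by at most $Ca^j$.

**LEMMA 6.** *Let $R\le T\le R^{2+\epsilon}$. Let $h$ be supported in an interval $J\subset[T/4,4T]$, with $h^{(j)}=O(|J|^{-j})$ for each $j\ge0$. Put $L=R\rho$, and suppose $L^2/R\le K\le L$, $K|J|\ge R^{5/4}$ and $T\beta\rho^3\lesssim1$. Then*

$$\Big|\int h(t)E[\chi e^{it(H-x)}]\,dt\Big|\lesssim\Big(\frac K{L^{q+1}}\Big)^{1/2}\,\mathbb G\,E\Big[\int_JN_{t/R^2}(L,K)^{1/2}dt;\ \text{relevant}\Big].\tag{4.4}$$

*If $K\le L_0\le L$, the average of $N_\alpha(L,K)^{1/2}$ over $[\alpha_0,\alpha_0+L_0^{-2}]$ is*

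$$\lesssim(L/L_0)^{(q-5)/2}N_{\alpha_0}(L_0,K)^{1/2}.\tag{4.5}$$

**PROOF.** After integration in $t$, only $|H(W)-x|\le R^{-1/8}K/R$ contributes, so we may take $W_0$ relevant. Put $\xi_i=R\Pi W_i$ and $\alpha=t/R^2$. Then

$$H(W)=H(W_0)+a\,\mathbf e'(\xi_1+\xi_2)/R+O(\rho^2),\qquad a=a(W_0)\asymp1.$$

Since $\rho^2\le K/R$, we may insert a smooth compactly supported factor $\chi_1((a_1+\mathbf e'\xi_1+\mathbf e'\xi_2)/K)$, with $a_1$ depending only on $W_0$. Now fix $t$ and $W_0$.

By Lemma 2, derivatives of $H$ of order at least three near $W_0$ are $\lesssim\beta$ for the norm $\|\cdot\|$. The Hessian form at $W_0$ differs from $(\Pi W_1)'(\Pi W_2)$ by a form of norm $O(R^{-2})$. Thus

$$t\{H(W)-H(W_0+W_1)-H(W_0+W_2)+H(W_0)\}-\alpha\xi_1'\xi_2$$

has all derivatives $\lesssim1$ in the variables $R^\epsilon W_i/\rho$, which range over a bounded set. Multiply its complex exponential by $\chi(W)$, cut off smoothly and apply Fourier inversion. This represents the product as a mixture of characters of $(W_1,W_2)$ with total mass $\lesssim1$. It therefore suffices to bound

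$$\Xi=E\big[f_1(W_1)f_2(W_2)e^{i\alpha\xi_1'\xi_2}\chi_1((a_1+\mathbf e'\xi_1+\mathbf e'\xi_2)/K)\big],\qquad|f_i|\le1.$$

Let $\psi$ be the modulus of the characteristic function of $\xi_1$. Let $\tilde\xi_2$ be an independent copy of $\xi_2$, and let $\pi$ be the distribution of $v=\xi_2-\tilde\xi_2$. Apply Cauchy–Schwarz in $W_1$. The resulting product of two cutoffs vanishes unless $|\mathbf e'v|\le CK$. As a function of $\mathbf e'\xi_1$, it has Fourier transform $O(K(1+K|\lambda|)^{-N})$. Hence

$$|\Xi|^2\lesssim K\iint\psi(\alpha v+\lambda\mathbf e)\,e^{-(R^{-\epsilon}K\lambda)^2/4-(\mathbf e'v/K)^2}\,d\lambda\,\pi(dv).\tag{4.6}$$

The definition of $\zeta$ gives $\psi(v)\le\exp\{-c(R\rho_0)^2E(1-\cos v'\Pi\zeta)\}$. So, with $L_*=cR\rho_0$,

$$\psi(v)\le\exp E\log\hat\pi_{B_1}(v),\qquad\hat\pi_B(v)=\sum_{k\in\mathbb Z^q}e^{-L_*^2|B'v-2\pi k|^2}.$$

By Poisson summation, $\hat\pi_B$ is the Fourier transform of the positive measure $\pi_B$ with masses $cL_*^{-q}e^{-|k|^2/(4L_*^2)}$ at the points $Bk$. By Hölder's inequality we may replace $\psi$ in (4.6) by $\hat\pi_{B_1}$, under the geometric mean. The right side is then, up to a factor $\lesssim1$,

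$$\iint e^{i\alpha u'v-(R^\epsilon\mathbf e'u/K)^2-(\mathbf e'v/K)^2}\,\pi_{B_1}(du)\,\pi(dv).$$

By symmetry, this is also an integral of $\hat\pi=\psi^2\le\psi$ against a positive measure. So $\pi$ may in turn be replaced by $\pi_{B_2}$. Return to the form (4.6) and integrate in $\lambda$, using $K\le L$. This gives

$$|\Xi|^2\lesssim\frac K{L^{q+1}}\,\mathbb G\sum_{(u,v)\in\Lambda_\alpha}\exp\Big\{-R^{-C\epsilon}\Big(\frac{|u_\perp|^2}{L^2}+\frac{(\mathbf e'u)^2}{K^2}+L^2|v_\perp|^2+K^2(\mathbf e'v)^2\Big)\Big\}.$$

The sum is $\lesssim N_\alpha(L,K)$. Take square roots and integrate over $t$ and $W_0$ to obtain (4.4).

For (4.5), use the coordinates $(u_\perp/L_0,\ L_0v_\perp,\ \mathbf e'u/K,\ K\mathbf e'v)$ on $\Lambda_{\alpha_0}$. Changing $(L_0,\alpha_0)$ to $(L,\alpha_0+a/L_0^2)$, $0\le a\le1$, applies $g_{L/L_0,a}$ with $p=q-1$, and a bounded shear of the last two coordinates. By Lemma 5 the average of $N_\alpha(L,K)^{2/(q-1)}$ is $\lesssim N_{\alpha_0}(L_0,K)^{2/(q-1)}$. Also $N_\alpha(L,K)\le C(L/L_0)^{q-1}N_{\alpha_0}(L_0,K)$. Since $2/(q-1)\le1/2$, these two bounds imply (4.5). □

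**LEMMA 7.** *For $R\le T\le R^{2+\epsilon}$ we have $|I(T)|\lesssim T^{1/2}R^{-3}+\beta R^{-7/6}$.*

**PROOF.** Take $\rho=\min\{(R/T)^{1/2},(T\beta)^{-1/3}\}$. Suppose first that $\rho\ge R/T$, and take $K=L_0=R^2/T\ge R^{-\epsilon}$.

For $\alpha\asymp1/K$ we have $N_\alpha(K,K)\lesssim1$. Indeed there are $\lesssim1$ possible values of $v-\alpha u$, and each confines $u$ to a ball of bounded radius. By (4.2), (4.4) and (4.5),

$$|I(T)|\lesssim\frac{K^{1/2}}{RL^2}\le T^{1/2}R^{-3}+R^{-2}T^{1/6}\beta^{2/3}.$$

The last term is $\lesssim\beta R^{-4/3}$, because $\beta\ge1/R$.

If $\rho<R/T$, take $K=L$. The same count gives $N_\alpha(L,L)\le C(\alpha L)^{-q}$. Since $T\rho^2\ge c$ and $\beta\le C$, (4.4) yields

$$|I(T)|\lesssim\rho(T\rho^2)^{-5/2}=T^{-7/6}\beta^{4/3}\lesssim\beta R^{-7/6}.\qquad\square$$

Lemma 7 improves on $R^{-2}$ only when $T$ is well below $R^2$. For the remaining range assume

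$$R^{2-\epsilon}\le T\le R^{2+\epsilon},\qquad|M_3^*|\le C/R,\qquad|M_j^*|\le CR^{-6/5}\quad(j\ge4).\tag{4.7}$$

Use a smooth partition of unity in $t$, with intervals of length $\asymp R$ centered at points $t_j$, to write $I(T)=T^{-1}\sum I_j$. There are $\lesssim R$ terms.

**LEMMA 8.** *Under* (4.7), $\sum|I_j|^{12/13}\lesssim1$.

**PROOF.** Apply Lemma 6 with $L=R^{2/3}$, $L_0=R^{1/2}$ and $K=R^{1/3}$. Each interval has length $\asymp L_0^{-2}$ in $\alpha$. Put $\alpha_j=t_j/R^2$.

The matrix $B_i$ is within $O(R^{\epsilon-1})$ of $\sqrt2$ times the $s$-part of $F_i$. Making that replacement moves the points counted by $N_{\alpha_j}(L_0,K)$ by $\lesssim L_0/R=1/L_0$. So in this count we may take the lattice to be independent of $W_0$.

The count changes by a bounded factor when $\mathbf e$ moves by $K/L_0\ge\rho$. Let $\bar N_j$ be its average over $\mathbf e$ uniform on the sphere. By (4.3)–(4.5) and Jensen's inequality,

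$$|I_j|\lesssim\mathbb G\,p_j^{1/2},\qquad p_j=\bar N_j/(KL_0^{q-1}).$$

Geometric means are at most arithmetic means. It therefore suffices to show $\sum p_j^{6/13}\lesssim1$ for fixed $F_1,F_2$.

Group the lattice points by dyadic $L_1,L_2\in[K,L_0]$, with $\max(|v|,1/L_0)\asymp1/L_1$ and $\max(|u|,K)\asymp L_2$. Such a point is counted only if $\mathbf e$ is within angle $CL_1/L_0$ of $\pm v$ and lies in a band of width $CK/L_2$. These directions have measure $O((L_1/L_0)^{q-2}K/L_2)$.

Put $L_3=(L_1L_2)^{1/2}$. Let $\lambda(\alpha)$ be the smaller of the first minima of $\{(u/L_3,L_3v)\mid(u,v)\in\Lambda_\alpha\}$ and its dual. Put $k_j=L_3\lambda(\alpha_j)$, so that $k_j\ge c$. This lattice has covolume $\asymp1$, so the product of its first $l$ minima is at least $c\lambda^{\min(l,2q-l)}$. The number of points in the group is therefore $O(L_2^q(L_1^{-q}+L_2^{-q}+k_j^{-q}))$. Consequently

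$$p_j\lesssim\sum_{L_1,L_2}\Big(\frac{L_1}{L_0}\Big)^{q-2}\Big(\frac{L_2}{L_0}\Big)^{q-1}(L_1^{-q}+L_2^{-q}+k_j^{-q})\lesssim R^{-13/6}+\sum_{L_1,L_2}\Big(\frac{L_1L_2}R\Big)^3k_j^{-5}.$$

Raise this to the power $6/13$ and sum over $j$. The first term contributes $\lesssim1$. Each pair $L_1,L_2$ contributes at most a constant times

$$\sum_j\frac{L_1L_2}R\,k_j^{-2}=\frac1R\sum_j\lambda(\alpha_j)^{-2}\le C\int_0^{4R^\epsilon}\lambda(\alpha)^{-2}d\alpha\lesssim1.$$

The middle step holds because $\lambda$ varies by a bounded factor on intervals of length $1/R\le L_3^{-2}$. The last step is Lemma 5 on unit intervals. It is applied to the lattice and to its dual, which has the same form after the rotation $(u,v)\mapsto(-v,u)$. □

### 4.2. Three groups

We next show that each $I_j$ is small. Let $\nu$ be $n$ times the distribution of a small observation. A *shift* is a vector $z=\int fV\,d\nu$ with $\int f\,d\nu=0$ and $\int f^2d\nu\le C$. By Cauchy–Schwarz, $\rho_0z\in C\mathcal E$, where $\mathcal E$ is the ellipsoid of one group.

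By (2.4), every bounded $a\in\mathbb R^q$ is the $s$-part of a unique shift $z[a]$ with affine $f$, and $z[a]$ is linear in $a$. For vectors $z_i$ with $s$-parts $a_i$ and $M_2$-parts $N_i$, define

$$\mathcal T(z_1,z_2,z_3)=4M_3^*[a_1,a_2,a_3]-2(a_2'N_1a_3+a_1'N_2a_3+a_1'N_3a_2).$$

**LEMMA 9.** *Assume* (4.7). *Suppose there are shifts $z_1,z_2,z_3$ with mutually orthogonal $s$-parts and $|\mathcal T(z_1,z_2,z_3)|\ge R^{-1-\epsilon}$. Then $|I_j|\lesssim R^{-c_1}$, where $c_1>0$ depends only on $q$.*

**PROOF.** Use three groups with $\rho=R^{-3/10}$. We have

$$I_j=R\,E[\chi\,k(R(H-x))e^{it_j(H-x)}],$$

with $k$ in a bounded set of Schwartz functions. Given a relevant $W_0$, (4.1) shows that the expected modulus of the integrand is $\lesssim1/(R\rho)$. Call this the *trivial bound*. By (4.2), it suffices to improve it by a factor $R^{-c}$ outside a set of relevant $W_0$ of probability $\lesssim\rho R^{-c}$.

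*Rotating the shifts.* Choose a unit vector $\mathbf e_0$ orthogonal to the three $s$-parts $a_i$. For $O\in SO(q)$, the shifts $z_i+z[Oa_i-a_i]$ have $s$-parts orthogonal to each other and to $O\mathbf e_0$. The value of $\mathcal T$ on them is a cubic polynomial in $O$, with maximum modulus between $R^{-1-\epsilon}$ and $C/R$.

For polynomials of bounded degree on $SO(q)$, the set where the modulus is below $u$ times its maximum has measure $O(u^c)$. This is Remez's inequality in Euler angles. Call a direction bad if our polynomial has modulus below $R^{-21/20}$ for every $O$ taking $\mathbf e_0$ to it. The polynomial has Lipschitz constant $O(1/R)$, so the $C\rho$-neighborhood of the bad directions has measure $\lesssim R^{-c}$.

Put $a_0=\frac12\nabla_sH(W_0)$. Its direction $\mathbf e_1$ is within $\rho$ of $\mathbf e$. By (4.3) we may assume that $\mathbf e_1$ is not bad. After renaming the shifts, $\mathbf e_1,a_1,a_2,a_3$ are orthogonal and $|\mathcal T(z_1,z_2,z_3)|\ge R^{-21/20}$.

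*Simplifying the integrand.* Put $a=a_0+S_1+S_2+S_3$. By (2.3) and (4.7),

$$H(W)-x=|a|^2-c'+O(R^{C\epsilon}\rho/R),$$

where $c'$ depends only on $W_0$. Also $H(W)$ is the sum of its mixed third difference in $W_1,W_2,W_3$ and of terms that each omit some $W_i$. The third difference is $\mathcal T(W_1,W_2,W_3)+O(R^{C\epsilon-6/5}\rho^3)$. With an error $\lesssim R^{-1/10}$ relative to the trivial bound, we are left with

$$E[f_{12}f_{13}f_{23}\,\mathcal F],\qquad\mathcal F=k(R(|a|^2-c'))\,e^{it_j\mathcal T(W_1,W_2,W_3)}.$$

Here $f_{il}$ depends on $(W_i,W_l)$, is bounded by $1$, and vanishes unless both arguments lie in $R^\epsilon\mathcal E$.

*Passing to Lebesgue measure.* In $\mathcal F$, add to each $W_i$ independent noise, uniform on a $\|\cdot\|$-ball of radius $R^{-1-\eta_1}$, with $\eta_1>0$ small. The relative error is $\lesssim R^{-\eta_1}$. By (4.1) the perturbed variables have densities at most $CR^{d\eta_1}/\operatorname{vol}\mathcal E$.

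Represent each original variable as a function of its perturbed version and an independent uniform variable. Condition on these uniform variables and absorb the densities into the $f_{il}$. At the cost of a factor $R^{3d\eta_1}$, it remains to bound

$$(\operatorname{vol}\mathcal E)^{-3}\iiint f_{12}f_{13}f_{23}\,\mathcal F\,dW_1dW_2dW_3,\tag{4.8}$$

with the $f_{il}$ now supported in $(2R^\epsilon\mathcal E)^2$. The trivial bound holds for this measure on $(CR^\epsilon\mathcal E)^3$, because the $s$-marginal of the uniform distribution on $\mathcal E$ has density $\lesssim\rho^{-q}$.

*Averaging along the shifts.* For $u\in[0,1]^3$ make the substitution

$$W_i\mapsto W_i+\rho_0u_iz_i-\varphi_iz[\mathbf e_1],\qquad\varphi_i=\frac{\rho_0^2u_i^2|a_i|^2+2\rho_0u_ia'a_i}{2a'\mathbf e_1}.$$

Here $|\varphi_i|\lesssim\rho^2$. In coordinates in which $\mathcal E$ is the unit ball, this map is a translation plus a map of $C^1$ norm $\lesssim\rho$. On $(3R^\epsilon\mathcal E)^3$ it is therefore injective, its image covers the support of the integrand, and its Jacobian is $1+O(R^{C\epsilon}\rho)$.

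By orthogonality, $|a|^2$ changes by exactly $(\sum\varphi_i)^2\lesssim R^{-6/5}$. So the factor $k$ is unchanged, up to a relative error $\lesssim R^{-1/5}$ in (4.8). The phase becomes $\lambda u_1u_2u_3$, plus terms that each omit some $u_i$, plus an error $\lesssim R\rho^4=R^{-1/5}$. Here

$$|\lambda|=t_j\rho_0^3|\mathcal T(z_1,z_2,z_3)|\ge cR^{1/20-C\epsilon}.$$

Now average over $u$ for fixed $W_1,W_2,W_3$. Each $f_{il}$ depends only on $(u_i,u_l)$. Two applications of Cauchy–Schwarz bound the fourth power of the modulus of the average by

$$\int_{[0,1]^4}\Big|\int_0^1e^{i\lambda(u_1-\tilde u_1)(u_2-\tilde u_2)u_3}du_3\Big|\,du_1\,d\tilde u_1\,du_2\,d\tilde u_2\le C|\lambda|^{-1/2}.$$

So (4.8) is $\lesssim R^{-1/160}/(R\rho)$. Take $3d\eta_1=1/320$. □

### 4.3. Proof of Lemma 4(b)

By Lemmas 8 and 9, the hypotheses of Lemma 9 imply $|I(T)|\lesssim R^{-2-c_1/13}$. Fix $\epsilon_1\le1/10$ so small that these hypotheses, with $\epsilon=\epsilon_1$, give

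$$|I(T)|\le CR^{-2-\epsilon_1}.\tag{4.9}$$

Then choose $\sigma>0$ sufficiently small relative to $\epsilon_1$. We now average over the conditioning, using $E\beta\le1/R+C\delta^{1/2}$. Put

$$D^2=nE(|Y|^4;|Y|\le\delta^{1/2-\sigma}).$$

*Case 1: $D^2\le\delta^{1+\sigma}$.* Then $R_1=\delta^{-1/2-\sigma/3}$ is admissible, since

$$nE(|Y|^2;|Y|>1/R_1)\le R_1^2D^2+10\delta^{2\sigma}.$$

Take $R=\delta^{-1/2-\sigma/4}$. Lemma 4(a), applied with $R_1$, covers $T_0\le T\le R$. For $R\le T\le\delta^{-1-\sigma/4}$, Lemma 7 gives $|I(T)|\lesssim\delta^{1+5\sigma/8}$. This is $O(\delta^{1+\sigma/2})$ when $\epsilon$ is small enough.

*Case 2: $D^2>\delta^{1+\sigma}$.* Take $R=\delta^{-1/2+\sigma}$. Again Lemma 4(a) covers $T_0\le T\le R$. Below, $o(\cdot)$ is uniform as $\delta\to0$. By (2.2),

$$\int yy'\,d\nu=I+o(1),\qquad\int y\,d\nu=o(n^{1/2}),\qquad\int|y|^4d\nu\sim D^2\ge c/n.$$

Put $\kappa_1=\int y^{\otimes3}d\nu$. The sum of $|Y_i|^3$ over observations that are not small has mean $O(\delta^{1/2+\sigma})=o(D)$. Its centered absolute moment of order $4/3$ is at most $CnE|Y|^4=O(\delta)$, by the von Bahr–Esseen inequality. So it is within $\delta^{3/5}$ of its mean with probability $1-O(\delta^{1/5})$. Together with the Markov and Chebyshev inequalities, this shows that outside an event of probability $O(\delta^{1/5})$,

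$$M_2^*=I+o(1),\qquad M_3^*=\kappa_1+o(D),\qquad M_j^*=O(\delta^{3/5})\quad(j\ge4).$$

All these relations persist when $M_2^*$ is normalized to $I$. They imply the conditions on $M^*$ in (4.7).

We claim that there are shifts with orthogonal $s$-parts and $|\mathcal T|\ge cD$. Since $cD\ge R^{-1-\epsilon_1}$, Lemma 9 will then apply. Suppose instead that, along a sequence with $\delta\to0$, all such values of $\mathcal T$ are $o(D)$.

The functions $n^{-1/2},y_1,\dots,y_q$ are orthonormal in $L^2(\nu)$ up to $o(1)$. For orthonormal $a_1,a_2,a_3$ it follows that

$$\mathcal T(z[a_1],z[a_2],z[a_3])=-2\kappa_1[a_1,a_2,a_3]+o(D).$$

Symmetric 3-tensors split into two inequivalent irreducible representations of the orthogonal group: the harmonic tensors and the symmetrizations of $v\otimes I$. The tensors vanishing on all orthogonal triples form a proper invariant subspace containing the second, so they are exactly the second. Hence there is a vector $v$ such that, for orthonormal $a_2,a_3$,

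$$\kappa_1[a_2,a_3,y]=a_2'(vy'+yv')a_3+o(D)|y|.$$

Next let $g$ be the residual of $(a_2'y)(a_3'y)$ after projection onto affine functions in $L^2(\nu)$. The projection is $\kappa_1[a_2,a_3,y]+o(D)$ in norm. If $g\ne0$, the shift $z$ defined by $g/\|g\|_2$ has $s$-part zero, and $\mathcal T(z,z[a_2],z[a_3])=-2\|g\|_2$. Therefore $a_2'(yy'-vy'-yv')a_3$ has $L^2(\nu)$ norm $o(D)$ for all orthonormal pairs.

Averaging over pairs gives the same bound for the traceless part of $yy'-vy'-yv'$. This matrix is the symmetrization of $y(y-2v)'$ and has rank at most $2<q$. Its traceless part thus has norm at least $c|y|\,|y-2v|$, and so

$$\int|y|^2|y-2v|^2d\nu=o(D^2).$$

For a unit vector $a$ orthogonal to $v$ we have $|y|\,|y-2v|\ge|v|\,|a'y|$. It follows that $|v|=o(D)$. But then $|y|^2\le|y|\,|y-2v|+2|v|\,|y|$ gives $\int|y|^4d\nu=o(D^2)$, a contradiction. This proves the claim.

For $R\le T\le\delta^{-1-\sigma}\le R^{2+7\sigma}$, use Lemma 7 with $\epsilon=7\sigma$ when $T\le R^{2-\epsilon_1}$ or the exceptional event occurs. Otherwise use (4.9). Then

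$$|I(T)|\le CR^{C\sigma}\big(R^{-2-\epsilon_1/2}+R^{-13/6}+R^{-2}\delta^{1/5}\big)=O(\delta^{1+\epsilon_1/8}).$$

In both cases Lemma 4(b) holds with $\eta=\sigma/4$. This completes the proof of Theorem 1. □

## 5. Extensions to other statistics

Let a parameter $\tau$ be defined by $q$ equations $E\psi(X,\tau)=0$, as in Owen (1990, Theorem 3). The empirical likelihood region contains $\tau$ exactly when the region for the mean of the $\psi(X_i,\tau)$ contains $0$. So Theorem 1 applies with $Y=A\psi(X,\tau)$, and Corollary 1 applies when $\psi(X,\tau)$ has a finite nonsingular variance.

No smoothness of $\psi$ or of the data is required. Under that variance condition the results cover, for example, joint regions for all the coefficients of a logistic regression with discrete covariates and at least five coefficients. They do not cover regions obtained by profiling out nuisance parameters.
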